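# Quantum hypothesis testing for multimode Gaussian states with unknown covariance: The quantum analogue of Hotelling's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many copies are needed to test whether the mean of an $m$-mode quantum Gaussian state vanishes, when the covariance matrix is unknown and the squeezing is unbounded. Suppose that the thermal occupation numbers are at most $N\in[0,\infty]$ and that the alternatives lie at Mahalanobis distance at least $\epsilon\in(0,1]$. For fixed error probabilities, the optimal number of copies is of order
$$\frac{1+\sqrt{m\min\{N,1\}}}{\epsilon^{2}}+\min\Big\{m,\ \Big(\frac{mN(N+1)}{\epsilon^{2}}\Big)^{2/3}\Big\}.$$
Thus, for fixed $0<N<\infty$ and $\epsilon$, it grows as $m^{2/3}$, whereas Hotelling's $T^2$ test needs more observations than the dimension. One test attains this order, has exact size, and uses neither $N$ nor $\epsilon$. The lower bound rests on a Hunt–Stein theorem for the non-amenable symplectic group, valid for states having at least as many idle vacuum modes as there are copies. The same theorem gives exactly optimal min-max tests in two cases. It also shows that for $N=1/m$ and fixed $\epsilon$, single-copy measurements need $\Omega(m^{1/3})$ copies, while collective measurements need $O(1)$.

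## 1 Introduction

A weak signal acting on an optical system typically displaces its state. To detect the signal, one must distinguish this displacement from noise whose strength and correlations may be unknown. In classical statistics this is done by Student's $t$ test for one variable and by Hotelling's $T^2$ test for several variables [1, 2].

Kumagai and Hayashi [3] derived quantum $\chi^2$, $t$ and $F$ tests and proved their optimality. Their states have one mode and no squeezing, so the noise is described by one number. Tsuda [4] took up the multimode problem with unknown squeezing and a known temperature. He proposed a squeezing-invariant test and computed its error for pure states, but left its optimality open. He also showed that heterodyne measurement followed by Hotelling's test is, in the worst case, no better than guessing.

The obstacle to an optimality theory is the symmetry group. The method of [3] relies on the quantum Hunt–Stein theorem, which requires an amenable group. Unknown squeezing is described by the symplectic group, which is not amenable. In fact the conclusion of the Hunt–Stein theorem can fail here, as we show in the Appendix.

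In this paper we overcome this obstacle and find the optimal order of the number of copies, for every number of modes $m$, every bound $N$ on the thermal occupations, and every separation $\epsilon\le1$ (Theorem 3.1). Table 1 shows three cases.

| Bound on the occupations | Covariance known | Covariance unknown |
|---|---|---|
| $N\le 1/m$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $N=1$ | $\sqrt m\,\epsilon^{-2}$ | $\sqrt m\,\epsilon^{-2}+m^{2/3}\epsilon^{-4/3}$ |
| $N=\infty$ | $\sqrt m\,\epsilon^{-2}$ | $\sqrt m\,\epsilon^{-2}+m$ |

*Table 1. Worst-case order of the optimal number of copies, for $\epsilon\le1$ and fixed error probabilities.*

The last row is the behaviour of the classical $T^2$ test. In the other rows, testing is possible with far fewer copies than modes, although the covariance matrix $V$ may be arbitrarily ill-conditioned. The reason is the inequality $V^{-1}\le4\Omega^{\mathsf T}V\Omega\le(2N+1)^2V^{-1}$, where $\Omega$ is the symplectic form. Its first half is the uncertainty relation, and it allows a test to avoid inverting $V$.

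There are two main new tools. The first is a Hunt–Stein theorem for the symplectic group (Theorem 3.2): for $n$ copies, it suffices to give up $n$ modes to reduce every test to an invariant one. The second is a bound on the power of all invariant tests, obtained from Hua's reproducing kernel (Theorem 4.1). The first tool also shows that Tsuda's test is exactly min-max optimal for pure states when $m>n$. It gives an exactly optimal unbiased two-copy test for all Gaussian states when $m\ge3$.

Several ingredients come from earlier work. The duality between the symplectic group on the modes and the orthogonal group on the copies [5] has been used for Gaussianity testing [6, 7] and for tomography, which costs $\Theta(m^2/\epsilon^2)$ copies [8]. Passing to an amenable subgroup is a classical device for Hotelling's problem [9], and our subgroup is suggested by Howe's theory of rank [10]. The observable in Section 5.1 is Tsuda's, and we calibrate it in the manner of classical rotation tests [11]. Covariant measurements that remove unknown squeezing, of the kind used in Section 5.2, appear in [8, 12, 13]. Asymptotic efficiency of quantum tests in fixed models is studied in [14].

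Section 2 fixes notation. Section 3 states the main theorem and the reduction theorem and derives the exactly optimal tests. Section 4 proves the lower bounds, and Section 5 constructs the tests. Section 6 treats two samples, Section 7 treats single-copy measurements, and Section 8 concludes. The reduction theorem is proved in the Appendix.

## 2 Multimode bosonic system and quantum Gaussian states

Let $\mathcal H_m=L^2(\mathbb R^m)$. Write $R=(Q_1,P_1,\dots,Q_m,P_m)^{\mathsf T}$, $[R_j,R_k]=i\Omega_{jk}$, and $a_j=(Q_j+iP_j)/\sqrt2$. The **quantum Gaussian state** with mean $\theta\in\mathbb R^{2m}$ and covariance matrix $V$, where $V+i\Omega/2\ge0$, is defined by
$$\operatorname{Tr}\rho_{\theta,V}e^{iw\cdot R}=e^{iw\cdot\theta-w^{\mathsf T}Vw/2}.$$
Each $S\in Sp(2m,\mathbb R)$ has a unitary $U_S$, unique up to a phase, with $U_S^*RU_S=SR$. It maps $\rho_{\theta,V}$ to $\rho_{S\theta,SVS^{\mathsf T}}$.

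Let $|\xi)$ denote a coherent vector. The one-mode states of [3] are
$$\omega_{z,N}=\frac1{\pi N}\int_{\mathbb C}|\xi)(\xi|\,e^{-|\xi-z|^2/N}d\xi,\qquad \omega_{z,0}=|z)(z|.$$
By Williamson's theorem, some $U_S$ brings $\rho_{\theta,V}$ to the **normal form** $\bigotimes_j\omega_{z_j,N_j}$. We call the thermal occupations $N_j$ the **number parameters**. The quantities
$$\delta^2:=\theta^{\mathsf T}V^{-1}\theta=\sum_j\frac{4|z_j|^2}{2N_j+1},\qquad \kappa:=\sum_jN_j(N_j+1),\qquad \mu:=\operatorname{Tr}\rho_{\theta,V}^2=\prod_j\frac1{2N_j+1}$$
are invariant under all $U_S$. The number $\delta$ is the **Mahalanobis distance**.

On $\mathcal H_m^{\otimes n}=L^2(\mathbb R^{m\times n})$ the group $O(n)$ acts by $(\Gamma_g\psi)(X)=\psi(Xg)$. This is an interferometer acting on the copies, and it commutes with every $U_S^{\otimes n}$. Decompose
$$\mathcal H_m^{\otimes n}=\bigoplus_\lambda\mathcal M_\lambda\otimes\mathcal V_\lambda,$$
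where the $\mathcal V_\lambda$ are inequivalent irreducible representations of $O(n)$. The von Neumann algebra $\mathcal A_{m,n}$ generated by the $\Gamma_g$ consists of the bounded operators $\bigoplus_\lambda I\otimes X_\lambda$. By the Kashiwara–Vergne theorem [5], the $\mathcal M_\lambda$ are irreducible and inequivalent under the $U_S^{\otimes n}$. Hence $\mathcal A_{m,n}$ is exactly the algebra of operators invariant under the symplectic group.

For a unit vector $u\in\mathbb R^n$, put $\sigma^u=\bigotimes_{b=1}^n\rho_{\sqrt n\,u_b\theta,V}$. Then $\Gamma_g\sigma^u\Gamma_g^*=\sigma^{gu}$. In particular a fixed $\Gamma_g$, the **concentrating operator** of [3], maps $\rho_{\theta,V}^{\otimes n}$ to
$$\sigma:=\rho_{\sqrt n\theta,V}\otimes\rho_{0,V}^{\otimes(n-1)}.$$
Conjugation by this operator preserves $\mathcal A_{m,n}$. In Sections 3.3, 4, 5 and A.2 we describe tests after it has been applied.

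**Lemma 2.1.** *For $g\in O(n)$,*
$$\operatorname{Tr}\sigma\Gamma_g=\prod_{j=1}^m\frac{\exp\big(-n|z_j|^2\,[(I-g)(I+N_j(I-g))^{-1}]_{11}\big)}{\det(I+N_j(I-g))}.$$

*Proof.* We may assume the normal form, so the trace factorizes over the modes. For $\xi\in\mathbb C^n$ we have $(\xi|\Gamma_g|\xi)=e^{-\xi^*(I-g)\xi}$. Average this over the complex Gaussian distribution with mean $\sqrt n z_je_1$ and covariance $N_jI$. ∎

## 3 Quantum hypothesis testing with unknown covariance

### 3.1 Formulation and main theorem

A **test** is an operator $0\le T\le I$, and $\operatorname{Tr}T\rho$ is the probability of rejecting the null hypothesis. The test has **level** $\alpha\in(0,1)$ if this probability is at most $\alpha$ on the null hypothesis. It is **unbiased** if, in addition, the probability is at least $\alpha$ on the alternative. We write $\beta_T$ for the type II error probability. For $N\in[0,\infty]$ we consider
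$$H_0:\theta=0\quad\text{vs.}\quad H_1:\delta\ge\epsilon\qquad\text{with }\{\rho_{\theta,V}^{\otimes n}:\max_jN_j\le N\}.\tag{H}$$
No bound is placed on the squeezing or the energy. Put
$$K=mN(N+1),\qquad r(m,N,\epsilon)=\frac{1+\sqrt{m\min\{N,1\}}}{\epsilon^2}+\min\big\{m,(K/\epsilon^2)^{2/3}\big\}.$$

**Theorem 3.1.** *Let $\alpha,\beta>0$ and $\alpha+\beta<1$. There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that the following hold for all $m\ge1$, $N\in[0,\infty]$ and $0<\epsilon\le1$.*

*(i) If a level $\alpha$ test for (H) has $\beta_T\le\beta$ throughout $H_1$, then $n\ge c\,r(m,N,\epsilon)$.*

*(ii) There is a test, depending only on $m$, $n$ and $\alpha$, whose type I error probability equals $\alpha$ at every Gaussian state of mean zero. It has $\beta_T\le\beta$ throughout $H_1$ whenever $n\ge C\,r(m,N,\epsilon)$.*

### 3.2 Invariance of min-max tests

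Let $m=n+k$ with $k\ge1$. For any state $\rho$ on $\mathcal H_k$, Gaussian or not, add $n$ vacuum modes and put
$$\rho[S]=U_S\big(|0\rangle\langle0|^{\otimes n}\otimes\rho\big)U_S^*,\qquad S\in Sp(2m,\mathbb R).$$
Call a test on $n$ copies a **PPT test** if its partial transpose on each single copy has norm at most one. This notion is used only in Section 7.

**Theorem 3.2 (Hunt–Stein theorem for the symplectic group).** *For every test $T$ on $\mathcal H_{n+k}^{\otimes n}$ there is a test $T'\in\mathcal A_{k,n}$ such that, for all states $\rho$ on $\mathcal H_k$,*
$$\inf_S\operatorname{Tr}T\rho[S]^{\otimes n}\ \le\ \operatorname{Tr}T'\rho^{\otimes n}\ \le\ \sup_S\operatorname{Tr}T\rho[S]^{\otimes n}.$$
*If $T$ is a PPT test, then $T'$ can be taken to be a PPT test.*

The proof is in Appendix A.1. The blocks $T'_\lambda$, extended by zero, define a test in $\mathcal A_{m,n}$ which rejects each $\rho[S]^{\otimes n}$ with probability $\operatorname{Tr}T'\rho^{\otimes n}$. So on these orbits, restricting to invariant tests loses nothing in level, unbiasedness or worst-case power.

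### 3.3 UMP min-max tests

In this subsection we test $\theta=0$ against $\theta\ne0$. As in [3], a test is a **UMP min-max test** in a class if, for every value of the parameter of interest, it minimizes over that class the supremum of $\beta_T$ over the remaining parameters. Let $P=\int_{O(n)}\Gamma_g\,dg$.

**Proposition 3.1.** *Consider pure Gaussian states, with parameter of interest $\delta$, and let $m>n\ge2$. Then $I-(1-\alpha)P$ is a UMP min-max test of level $\alpha$. Its type II error probability is*
$$(1-\alpha)\int_{O(n)}e^{-n\delta^2(1-g_{11})/4}\,dg.$$

This is also the error of Tsuda's test [4, Theorem 4], which is therefore optimal.

*Proof.* Lemma 2.1 gives the size and the formula. Let $T$ have level $\alpha$ and take $T'$ from Theorem 3.2. It commutes with $P$ and is a scalar on the range of $P$. This range contains the vacuum, so the scalar is at most $\alpha$. Hence $T'\le I-(1-\alpha)P$. Now apply the first inequality of Theorem 3.2 to a coherent state with the given $\delta$. ∎

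For $n=2$, let $g_\phi=I-2uu^{\mathsf T}$ with $u=(\sin\phi,\cos\phi)^{\mathsf T}$. Put $J=\Gamma_{g_0}-\frac1{2\pi}\int_0^{2\pi}\Gamma_{g_\phi}d\phi$ and $\alpha_*=\min\{\alpha,1-\alpha\}$. Below, $I_\ell$ is the modified Bessel function.

**Proposition 3.2.** *Consider all Gaussian states, with parameter of interest $(\delta,\mu)$, and let $n=2$, $m\ge3$. Then $\alpha I+\alpha_*J$ is a UMP min-max test among unbiased tests of level $\alpha$. Its power is*
$$\alpha+\alpha_*\mu\big(1-e^{-\delta^2/2}I_0(\delta^2/2)\big).$$

*Proof.* The operator $J$ vanishes on one-dimensional representations of $O(2)$ and has eigenvalues $\pm1$ on two-dimensional ones. So we have a test. Lemma 2.1 gives $\operatorname{Tr}\sigma\Gamma_{g_\phi}=\mu e^{-\delta^2\sin^2\phi}$, from which the power and the unbiasedness follow.

By continuity, any unbiased test has rejection probability exactly $\alpha$ on $H_0$. Apply Theorem 3.2 and put all but one of the remaining modes in the vacuum. This gives $T'\in\mathcal A_{1,2}$ with $\operatorname{Tr}T'\omega_{0,N}^{\otimes2}=\alpha$ for all $N$.

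The representations in $L^2(\mathbb R^2)$ are the trivial one, $\mathcal V_0$, and the two-dimensional $\mathcal V_\ell$, $\ell\ge1$. By Lemma 2.1, the weight of $\mathcal V_\ell$ in $\omega_{0,N}^{\otimes2}$ is proportional to $q^\ell\dim\mathcal V_\ell$, where $q=N/(N+1)$. Comparing powers of $q$ gives $\operatorname{tr}T'_\ell=\alpha\dim\mathcal V_\ell$.

Take a one-mode alternative with the given $(\delta,\mu)$. Its block on $\mathcal V_\ell$, $\ell\ge1$, commutes with $\Gamma_{g_0}$, so it equals $a_\ell I+b_\ell J$. The Fourier expansion of $\mu e^{-\delta^2\sin^2\phi}$ gives $b_\ell=\mu e^{-\delta^2/2}I_\ell(\delta^2/2)\ge0$. Since $\operatorname{tr}T'_\ell J\le2\alpha_*$, the power of $T'$ is at most $\alpha+2\alpha_*\sum_\ell b_\ell=\alpha+\alpha_*\operatorname{Tr}\sigma J$. ∎

## 4 Lower bounds on the number of copies

In this section we prove Theorem 3.1(i). Let $T$ be a test as in that statement, and put $\gamma=1-\alpha-\beta>0$.

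### 4.1 The case that the covariance is known

A coherent state of amplitude $\epsilon/2$ has $\delta=\epsilon$. The trace distance between $n$ copies of it and the vacuum is at most $\sqrt{n\epsilon^2/4}$. Hence
$$n\ge4\gamma^2/\epsilon^2.\tag{4.1}$$

Next suppose $N'=\min\{N,1\}>0$, and put $v=N'(N'+1)$. Take all $N_j=N'$, and give the $z_j$ independent uniform phases with $n|z_j|^2=t:=n\epsilon^2(2N'+1)/(4m)$. Then $\delta=\epsilon$.

The averaged state of the first copy in $\sigma$ is diagonal in the number basis. By [3, Section 2], its likelihood ratio to the null state is, in each mode, $e^{-t/(N'+1)}L_k(-t/v)$, where $L_k$ is the Laguerre polynomial. The Hardy–Hille formula
$$\sum_kq^kL_k(-x)^2=\frac{e^{2xq/(1-q)}}{1-q}\,I_0\Big(\frac{2x\sqrt q}{1-q}\Big)$$
shows that this ratio has second moment $I_0(2t/\sqrt v)\le e^{t^2/v}$. The total $\chi^2$ divergence is therefore at most $\exp(n^2\epsilon^4/(mN'))-1$. It must be at least $4\gamma^2$, so
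$$n\ge\sqrt{\log(1+4\gamma^2)}\ \sqrt{mN'}/\epsilon^2.\tag{4.2}$$

**Remark 4.1.** For known $V$ these bounds are sharp in the worst case. Pass to the normal form and count the photons $k_j$ in the first copy of $\sigma$. The statistic $\sum_j(k_j-N_j)/(2N_j+1)$ has mean $n\delta^2/4$ and variance at most $m\min\{N,1\}+n\delta^2/4$. Chebyshev's inequality gives the middle column of Table 1.

### 4.2 The case that the covariance is unknown

The next theorem says that thermal modes hide a displacement from every invariant test, even when the displacement lies in a separate noiseless mode.

**Theorem 4.1.** *Let $0<N<\infty$ and $M\ge2n$. Put*
$$\rho_0=\omega_{0,0}\otimes\omega_{0,N}^{\otimes M},\qquad\rho_1=\omega_{z,0}\otimes\omega_{0,N}^{\otimes M},$$
$$t=n|z|^2,\qquad\tau=\frac{t}{2N(N+1)},\qquad x=\frac{8\tau\sqrt n}{M-n+1}.$$
*If $x<1$, then every test $T'\in\mathcal A_{M+1,n}$ satisfies*
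$$\big|\operatorname{Tr}T'(\rho_1^{\otimes n}-\rho_0^{\otimes n})\big|^2\le\Big(\frac x{1-x}\Big)^2+\exp\Big(8\tau+16t+9n-\frac{M-1}{64}\Big).\tag{4.3}$$

*Proof of Theorem 3.1(i).* By (4.1) and (4.2), it remains to prove $n>c\min\{m,(K/\epsilon^2)^{2/3}\}$. This is trivial for $N=0$, and the case $N=\infty$ follows from large finite $N$.

Suppose that the inequality fails for some $c\le1/4$. Then $m\ge1/c$. Put $M=m-n-1$ and $z=\epsilon/2$. All the states $\rho_0[S]$ belong to $H_0$, and all the states $\rho_1[S]$ belong to $H_1$. So Theorem 3.2 gives a test $T'$ for which the left side of (4.3) is at least $\gamma^2$.

On the other hand, $M\ge2n$, $M-n+1\ge m/2$ and $M-1\ge m/4$. Also $t\le cm/4$ and
$$\tau\sqrt n=\frac{n^{3/2}\epsilon^2m}{8K}\le\frac{c^{3/2}m}{8}.$$
Thus $x\le2c^{3/2}$, and the exponent in (4.3) is at most $(14c-1/256)m$. As $m\ge1/c$, the right side of (4.3) is less than $\gamma^2$ when $c$ is small enough in terms of $\gamma$. This is a contradiction. ∎

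We use the following form of Hua's reproducing formula [15]. Let $Y$ be the upper left $n\times n$ block of a Haar-distributed element of $U(M)$, with $M\ge2n$. Its density on $\|Y\|<1$ is proportional to $\det(I-YY^*)^{M-2n}$ [16]. For every bounded holomorphic function $H$ on this ball,
$$H(W)=\mathbb E\big[H(Y)\,k(W,Y)\big],\qquad k(W,Y):=\det(I-WY^*)^{-M},\quad\|W\|<1.\tag{4.4}$$

*Proof of Theorem 4.1.* **Step 1: reduction to a Bergman norm.** Let $\sigma_0,\sigma_1$ be the concentrated states, and put $q=N/(N+1)$. By Lemma 2.1,
$$f(g):=\operatorname{Tr}\sigma_0\Gamma_g=\frac{(1-q)^{nM}}{\det(I-qg)^M},\qquad\operatorname{Tr}\sigma_1\Gamma_g=f(g)e^{-t(1-g_{11})}.$$
Put $Y_g=\sqrt q\,(g-I)(I-qg)^{-1}$. Direct multiplication gives
$$I-Y_gY_h^*=(1-q)(I-qg)^{-1}(I-qgh^{-1})(I-qh^{-1})^{-1}.$$
Taking $h=g$ shows that $\|Y_g\|<1$. Taking determinants gives
$$f(g)f(h)\,k(Y_g,Y_h)=f(gh^{-1}).\tag{4.5}$$

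Define holomorphic functions on a neighbourhood of the closed ball by
$$v(Y)=(I+\sqrt q\,Y)^{-1}Ye_1,\qquad u(Y)=v(Y)^{\mathsf T}v(Y),\qquad H(Y)=e^{-\tau u(Y)}-1.$$
We have $v(Y_g)=\frac{\sqrt q}{1-q}(g-I)e_1$. Since $g$ is orthogonal, $u(Y_g)=2N(N+1)(1-g_{11})$. Hence
$$\operatorname{Tr}(\sigma_1-\sigma_0)\Gamma_g=f(g)H(Y_g).$$
The point of this choice is that $H$ vanishes to second order at $Y=0$.

For a finite sum $X=\sum_jc_j\Gamma_{g_j}$, put $\Phi(Y)=\sum_jc_jf(g_j)k(Y_{g_j},Y)$. By (4.4) and (4.5),
$$\operatorname{Tr}(\sigma_1-\sigma_0)X=\mathbb E[H\Phi],\qquad\mathbb E|\Phi|^2=\sum_{j,l}c_j\bar c_lf(g_jg_l^{-1})=\operatorname{Tr}\sigma_0XX^*\le\|X\|^2.$$
By the Cauchy–Schwarz inequality and Kaplansky's density theorem, the left side of (4.3) is at most $\mathbb E|H|^2$.

**Step 2: the event $\mathcal E=\{\|Y\|\le1/4\}$.** Write $y=Ye_1$, $Y'=Y-ye_1^{\mathsf T}$ and $B=(I+\sqrt q\,Y')^{-1}$. Then
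$$v(Y)=\frac{By}{1+\sqrt q\,e_1^{\mathsf T}By}.$$
On $\mathcal E$ we have $\|Y'\|\le1/4$, $\|B\|\le4/3$ and $|y|\le1/4$. Therefore $|u|\le\frac94|y^{\mathsf T}B^{\mathsf T}By|$.

Condition on columns $2,\dots,n$ of the unitary matrix, and suppose $\|Y'\|\le1/4$. Then $y=Gw$, where $G$ is a fixed contraction and $w$ is uniform on the unit sphere of $\mathbb C^d$, $d=M-n+1$. So on $\mathcal E$ we have $|u|\le4|w^{\mathsf T}Dw|$, where $D$ is a fixed complex symmetric matrix of rank at most $n$ and norm at most one.

Let $\zeta$ be a standard complex Gaussian vector in $\mathbb C^d$, and represent $w$ as $\zeta/|\zeta|$. By Takagi's factorization we may take $D$ diagonal with entries in $[0,1]$. Distinct monomials in $\zeta$ are orthogonal, and $\mathbb E|\zeta|^{4l}\ge d^{2l}$. Hence, for $l\ge1$,
$$\mathbb E|w^{\mathsf T}Dw|^{2l}\le d^{-2l}\,\mathbb E\Big|\sum_{j\le n}\zeta_j^2\Big|^{2l}=d^{-2l}\,4^l\,l!\prod_{j=0}^{l-1}\Big(\frac n2+j\Big)\le(l!)^2\Big(\frac{4n}{d^2}\Big)^l.$$
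The equality follows by expanding $\mathbb E|\exp(s\sum_{j\le n}\zeta_j^2)|^2=(1-4s^2)^{-n/2}$. Expanding the exponential in $H$ and using Minkowski's inequality, we obtain
$$\big(\mathbb E[1_{\mathcal E}|H|^2]\big)^{1/2}\le\sum_{l\ge1}\Big(\frac{8\tau\sqrt n}{d}\Big)^l=\frac x{1-x}.$$

**Step 3: the complement of $\mathcal E$.** On the whole ball, $|\tau u|\le\tau/(1-\sqrt q)^2=t(1+\sqrt q)^2/(2q)$. This is at most $4\tau$ if $q\le1/4$, and at most $8t$ otherwise. So $|H|^2\le e^{8\tau+16t}$.

Take a $1/4$-net of the unit sphere of $\mathbb C^n$ with at most $9^{2n}$ points. If $\|Y\|>1/4$, then $|a^*Yb|>1/8$ for some pair $a,b$ in the net. For each pair this event has probability $(1-1/64)^{M-1}$. Hence $\Pr(\mathcal E^c)\le e^{9n-(M-1)/64}$, and (4.3) follows. ∎

## 5 Hypothesis testing of the mean parameter

We construct two tests and then combine them. In Theorems 5.1 and 5.2, $C_0$ is an absolute constant.

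### 5.1 The case of few copies: rotation test

Let $R^{(b)}$ be the vector $R$ on copy $b$. For $b\ne b'$, the operator $L_{bb'}=R^{(b)\mathsf T}\Omega R^{(b')}$ generates the rotations of copies $b$ and $b'$. Following [4], put
$$A=\sum_{b=2}^nL_{1b}^2=\bigoplus_\lambda I\otimes A_\lambda.$$
Its null distribution depends on the unknown number parameters. We remove this dependence by measuring $\lambda$ as well.

For each $\lambda$, choose a randomized threshold function $\varphi_\lambda$, equal to $0$ below its threshold and $1$ above it, with $\operatorname{tr}\varphi_\lambda(A_\lambda)=\alpha\dim\mathcal V_\lambda$. The **quantum rotation test** is
$$T^{\rm rot}_\alpha=\bigoplus_\lambda I\otimes\varphi_\lambda(A_\lambda).$$

**Theorem 5.1.** *Let $n\ge3$. The test $T_\alpha^{\rm rot}$ has type I error probability $\alpha$ at every Gaussian state of mean zero. If $\delta>0$ and all $N_j\le N$, then*
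$$\beta_{T_\alpha^{\rm rot}}\le\frac{C_0}\alpha\Big[\frac1n+\frac{\kappa^2}{n^3\delta^4}+(2N+1)^2\Big(\frac{\kappa}{n^2\delta^4}+\frac1{n\delta^2}\Big)\Big].$$

We first compute two moments.

**Lemma 5.1.** *Let copy $1$ be in the state $\bigotimes_j\omega_{\zeta_j,N_j}$ and copies $2,\dots,p+1$ in the state $\bigotimes_j\omega_{0,N_j}$, where $p\ge1$ and all $N_j\le N$. Put $s=\sum_j(2N_j+1)|\zeta_j|^2$. Then $\sum_{b=2}^{p+1}L_{1b}^2$ has mean $p(2\kappa+s)$ and variance at most*
$$2p(2\kappa+s)^2+3p^2(2N+1)^2(\kappa+s).$$

*Proof.* First take one mode, with $v=N_1(N_1+1)$ and $t=|\zeta_1|^2$. Let $a_b$ and $k_b$ be the annihilation and number operators of copy $b$. The observable is $\Delta-W-W^*$, where
$$\Delta=\sum_{b\ge2}(2k_1k_b+k_1+k_b),\qquad W=a_1^{*2}\sum_{b\ge2}a_b^2.$$
We have
$$\langle k_1\rangle=N_1+t,\qquad\operatorname{Var}k_1=v+s,\qquad\langle a_1^{*2}a_1^2\rangle=2N_1^2+4N_1t+t^2.$$
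The last formula gives $\langle a_1^2a_1^{*2}\rangle$ when $N_1$ is replaced by $N_1+1$. The same formulas with $t=s=0$ hold for the other copies. Consequently
$$\begin{aligned}\langle\Delta\rangle&=p(2v+s),\\ \operatorname{Var}\Delta&=p^2(1+4v)(v+s)+pv(1+8v+8s+4t^2),\\ \langle WW^*+W^*W\rangle&=p\big(8v^2+8vs+2t^2(1+2v)\big).\end{aligned}$$
All other terms containing $W$ have mean zero, by phase invariance of the copies $b\ge2$. Since $s^2=(1+4v)t^2$, the variance is
$$2p(2v+s)^2+p^2(1+4v)(v+s)+p\big(v+8v(v+s)\big)\le2p(2v+s)^2+3p^2(1+4v)(v+s).$$

For several modes, write $L_{1b}=\sum_jL_{1b}^{(j)}$. The observable is the sum of the independent one-mode observables and the terms $2L_{1b}^{(j)}L_{1b}^{(l)}$ with $j<l$. The state is invariant under the parity of each oscillator in each copy $b\ge2$. Hence these extra terms have mean zero and are uncorrelated with each other and with the one-mode observables. They add $4p\sum_{j<l}(2v_j+s_j)(2v_l+s_l)$ to the variance. Summing, and using $1+4v_j\le(2N+1)^2$, proves the lemma. ∎

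*Proof of Theorem 5.1.* A null state commutes with $O(n)$, so it is maximally mixed on each $\mathcal V_\lambda$. This gives the type I error.

Let $\bar\sigma=\int\sigma^u\,du$ be the average of $\sigma$ over $O(n)$. For a real number $a$, let $\pi_\lambda$ be the fraction of the eigenvalues of $A_\lambda$ that exceed $a$. If $\pi_\lambda\le\alpha$, the test rejects at all those eigenvalues. The mean of $\pi_\lambda$ under $\sigma$ is $\Pr_{\bar\sigma}(A>a)$. So Markov's inequality gives
$$\beta_{T_\alpha^{\rm rot}}\le\Pr{}_\sigma(A\le a)+\alpha^{-1}\Pr{}_{\bar\sigma}(A>a).\tag{5.1}$$

By invariance we may assume the normal form. Put
$$s=n\sum_j(2N_j+1)|z_j|^2\ge\frac{n\delta^2}4,\qquad\Sigma^2=\frac{(2\kappa+s)^2}n+(2N+1)^2(\kappa+s).$$
By Lemma 5.1, under $\sigma$ the observable $A$ has mean $(n-1)(2\kappa+s)$ and variance at most $3n^2\Sigma^2$.

Now consider $\sigma^u$. Since $A$ commutes with the rotations of copies $2,\dots,n$, we may assume $u=(u_1,u_2,0,\dots,0)$. Lemma 5.1 applies to $\sum_{b\ge3}L_{1b}^2$, with $p=n-2$ and with $u_1^2s$ in place of $s$. It also applies to $L_{12}^2$, with $p=1$ and signal $s$, because $L_{12}$ commutes with the rotations of copies $1$ and $2$. The triangle inequality gives
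$$\big(\operatorname{Tr}\sigma^u(A-2(n-1)\kappa)^2\big)^{1/2}\le(n-2)u_1^2s+s+2\sqrt3\,n\Sigma.$$
Since $\int u_1^4\,du=3/(n(n+2))$, the same root mean square under $\bar\sigma$ is at most $3s+4n\Sigma$.

Take $a=(n-1)(2\kappa+s/2)$ in (5.1). Chebyshev's inequality bounds its right side by a constant times $\alpha^{-1}(n^{-2}+\Sigma^2/s^2)$. Substituting $s\ge n\delta^2/4$ completes the proof. ∎

### 5.2 The case of many copies: $T^2$ test

When $n$ is large compared with $m$, we can use some of the centred copies to choose the frame of a heterodyne measurement. The proof of the next lemma is a non-compact version of the calculation behind the unbiased covariant estimators of [17] and [13, Proposition 2.4].

**Lemma 5.2.** *Let $p=4m+4$. There is a POVM on $\mathcal H_m^{\otimes p}$ with outcome $S\in Sp(2m,\mathbb R)$ such that $\mathbb E[SS^{\mathsf T}]\le4V$ in every state $\rho_{0,V}^{\otimes p}$.*

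*Proof.* Put $\pi(S)=U_S^{\otimes p}$. By Section 2, $\mathcal H_m^{\otimes p}$ is an orthogonal sum of irreducible subspaces for $\pi$. Fix one of them, $\mathcal K$, and let $\Pi$ project onto its vectors of least total photon number. Then $\Pi$ has finite rank. Its range is annihilated by the operators $\sum_ba_{jb}a_{lb}$ and is invariant under the operators $\sum_ba_{jb}^*a_{lb}$.

Write $S=k\operatorname{diag}(e^{r_j},e^{-r_j})k'$, with $r_j\ge0$ and $k,k'$ orthogonal and symplectic. The Haar density in the variables $r_j$ is $O(e^{2m\sum r_j})$ [18]. For vectors $\phi,\psi$ with finitely many photons,
$$|\langle\psi,\pi(S)\phi\rangle|=O(e^{-p\sum r_j/2}).$$
Indeed, $k$ and $k'$ preserve the photon number, and the middle factor is a dilation, for which the bound holds with constant $\|\psi\|_1\|\phi\|_\infty$. As $p>2m+2$, a product of two such coefficients times $\|S\|^2$ is integrable. This justifies all the integrals below.

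By the Schur orthogonality relations for square-integrable representations [18], there is $c_{\mathcal K}>0$ such that $c_{\mathcal K}\,\pi(S)\Pi\pi(S)^*dS$ is a POVM on $\mathcal K$. We take the direct sum of these POVMs.

Fix $w\in\mathbb R^{2m}$ and a vector $\psi\in\mathcal K$ with finitely many photons. Put
$$X_w=\sum_b(w\cdot R^{(b)})^2,\quad y=S^{\mathsf T}w,\quad\psi_S=\pi(S)^*\psi,\quad F(S)=c_{\mathcal K}\|\Pi\psi_S\|^2.$$
Then
$$\langle\psi,X_w\psi\rangle=c_{\mathcal K}\int\operatorname{Re}\langle\psi_S,\Pi X_y\psi_S\rangle\,dS.$$
Normal ordering gives $X_y=D_y+D_y^*+B_y+p|y|^2/2$, where $D_y$ removes two photons and $B_y\ge0$ preserves the photon number. We have $\Pi D_y^*=0$ and $\Pi B_y=\Pi B_y\Pi\ge0$.

The operator $D_y^*-D_y$ generates $\pi(e^{tZ_y})$, where $Z_y=yy^{\mathsf T}-\Omega yy^{\mathsf T}\Omega^{\mathsf T}$. Therefore
$$c_{\mathcal K}\operatorname{Re}\langle\psi_S,\Pi D_y\psi_S\rangle=\frac12\frac d{dt}F(Se^{tZ_y})\Big|_{t=0}.$$

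Let $E_1,\dots,E_{m(m+1)}$ be a basis of the symmetric matrices in $\mathfrak{sp}(2m,\mathbb R)$, orthonormal for the trace inner product. Let $\partial_l$ denote differentiation along $Se^{tE_l}$. Then $Z_y=2\sum_l(y^{\mathsf T}E_ly)E_l$. Invariance under the orthogonal symplectic group and a trace computation give $\sum_lE_l^2=\frac{m+1}2I$. Thus $\sum_l\partial_l(y^{\mathsf T}E_ly)=(m+1)|y|^2$. Integrating by parts against the Haar measure,
$$\langle\psi,X_w\psi\rangle\ge\int\Big(\frac p2|y|^2F+\sum_l(y^{\mathsf T}E_ly)\,\partial_lF\Big)dS=\Big(\frac p2-m-1\Big)\int|y|^2F\,dS.$$

Since $X_w$ preserves each $\mathcal K$, we obtain $(m+1)\,\mathbb E|S^{\mathsf T}w|^2\le\langle X_w\rangle$ for every state with finitely many photons. Truncation in photon number and Fatou's lemma extend this to states of finite energy. In $\rho_{0,V}^{\otimes p}$ the right side equals $(4m+4)w^{\mathsf T}Vw$. ∎

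For $n\ge20m$, define the **quantum $T^2$ test** $T_\alpha^{\rm H}$ as follows.

1. Measure $4m+4$ of the centred copies in $\sigma$ as in Lemma 5.2, obtaining $S$.
2. On each other copy, apply $U_S^*$, perform the heterodyne measurement, and multiply the outcome by $S$. Call the outcome from the first copy $\xi_0$ and the others $\xi_1,\xi_2,\dots$.
3. Put $\nu=n-6m-4$. Reject when $\nu\,\xi_0^{\mathsf T}(\sum_{b\ge1}\xi_b\xi_b^{\mathsf T})^{-1}\xi_0$ exceeds the upper $\alpha$ point $a$ of $\chi^2_{2m}/(\chi^2_\nu/\nu)$, where the two $\chi^2$ variables are independent.

**Theorem 5.2.** *Let $n\ge20m$. The test $T_\alpha^{\rm H}$ has type I error probability $\alpha$ at every Gaussian state of mean zero. At every other Gaussian state,*
$$\beta_{T_\alpha^{\rm H}}\le\frac{C_0\sqrt m}{\alpha\,n\delta^2}.$$

*Proof.* Given $S$, the $\xi_b$ are independent Gaussian vectors with covariance $V_S=V+SS^{\mathsf T}/2$. The mean of $\xi_0$ is $\sqrt n\theta$, and the other means vanish. By the classical distribution theory of $T^2$ [2], the statistic has the law of
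$$\frac{\chi^2_{2m}(\Lambda)}{\chi^2_\nu/\nu},\qquad\text{with noncentrality }\Lambda=n\theta^{\mathsf T}V_S^{-1}\theta.$$
This proves the first claim.

With $w=V^{-1}\theta$, the Cauchy–Schwarz inequality gives $\Lambda\ge n\delta^4/(w^{\mathsf T}V_Sw)$. Lemma 5.2 then gives $\mathbb E[1/\Lambda]\le3/(n\delta^2)$.

Since $\nu\ge10m$, the variable $\chi^2_{2m}-2m\chi_\nu^2/\nu$ has mean zero and variance at most $5m$, and $\mathbb E(\nu/\chi_\nu^2)^2\le3$. The Cauchy–Schwarz and Markov inequalities give $a\le2m+4\sqrt m/\alpha$.

Given $S$, the variable $\chi^2_{2m}(\Lambda)-a\chi_\nu^2/\nu$ therefore has mean at least $\Lambda-4\sqrt m/\alpha$. Its variance is $4m+4\Lambda+2a^2/\nu=O(m/\alpha^2+\Lambda)$. If $\Lambda\ge8\sqrt m/\alpha$, Chebyshev's inequality shows that the conditional type II error is $O(\sqrt m/(\alpha\Lambda))$. For smaller $\Lambda$ this bound is trivial. Averaging over $S$ completes the proof. ∎

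### 5.3 Combination of the two tests

*Proof of Theorem 3.1(ii).* Form two blocks of $\lfloor n/2\rfloor$ copies. Apply the rotation test to one and the $T^2$ test to the other, each at level $\alpha'=1-\sqrt{1-\alpha}$. If a block is too small for its test, use the trivial test $\alpha'I$ on it. Reject if either test rejects.

The type I error is exactly $\alpha$. The type II error is at most that of either component.

Put $n_0=(K/\epsilon^2)^{2/3}$. Since $\kappa\le K$, Theorem 5.1 shows that it suffices for $n$ to exceed a constant times
$$n_0+\frac{(2N+1)\sqrt K+(2N+1)^2}{\epsilon^2}.\tag{5.2}$$

- If $N\le1$, the second term is $O((1+\sqrt{mN})/\epsilon^2)$. Also $n_0\le K+\sqrt K/\epsilon^2\le2m+\sqrt{2mN}/\epsilon^2$. Hence (5.2) is $O(r)$, whichever of $m$ and $n_0$ is smaller.
- If $N>1$ and $n_0\le m$, the second term is $O(\sqrt m\,N(N+1)/\epsilon^2)=O(n_0^{3/2}/\sqrt m)=O(n_0)$. Again (5.2) is $O(r)$.
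- If $N>1$ and $n_0>m$, including $N=\infty$, then $r\ge m+\sqrt m/\epsilon^2$, and Theorem 5.2 applies. ∎

## 6 Hypothesis testing of the mean parameters for two samples

Consider $\rho_{\theta,V}^{\otimes n}\otimes\rho_{\eta,V}^{\otimes n}$, with a common unknown $V$ whose number parameters are at most $N$. We test
$$H_0:\theta=\eta\quad\text{vs.}\quad H_1:(\theta-\eta)^{\mathsf T}V^{-1}(\theta-\eta)\ge\epsilon^2.$$

**Proposition 6.1.** *Under the assumptions of Theorem 3.1, the least $n$ for which this problem has a level $\alpha$ test with type II error at most $\beta$ is of order $r(m,N,\epsilon)$.*

*Proof.* Balanced beam splitters on pairs produce $n$ copies of $\rho_{(\theta-\eta)/\sqrt2,V}$. So Theorem 3.1(ii) gives the upper bound. Conversely, applying the parity operator to half of $2n$ copies of $\rho_{\theta,V}$ produces the two-sample problem with $\eta=-\theta$. So Theorem 3.1(i) gives the lower bound. ∎

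## 7 Comparison between collective and single-copy measurements

Suppose that the copies are measured one at a time, by arbitrary POVMs chosen adaptively. The resulting test is a PPT test, because transposing the POVMs on one copy gives another test of the same kind.

**Theorem 7.1.** *Let $N\ge1/m$, $0<\epsilon\le1$ and $\alpha+\beta<1$. If a PPT test of level $\alpha$ for (H) has type II error at most $\beta$ throughout $H_1$, then*
$$n\ge c\min\{m,\ m^{1/3}\epsilon^{-4/3}\},$$
*where $c>0$ depends only on $\alpha$ and $\beta$.*

For $N=1/m$, collective measurements need only $O(\epsilon^{-2})$ copies. Their advantage is thus unbounded as $m\to\infty$.

*Proof.* We show that an invariant PPT test detects little more than the parity of each copy. We may assume $n\le m/16$. Theorem 3.2 gives a PPT test $T'\in\mathcal A_{m-n,n}$. Call $M=\lceil m/2\rceil$ of its modes signal modes, and put $F=m-M-2n\ge m/4$.

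**Step 1: a consequence of invariance.** Single out one copy. Let $\chi$ be a unit Schwartz vector of the other copies which is vacuum in $F+1$ non-signal modes $f_0,f_1,\dots,f_F$. For vectors of the chosen copy, write $[\phi,\phi']=\langle\phi\otimes\chi,T'(\phi'\otimes\chi)\rangle$.

Let $\phi$ be a unit Schwartz vector which is vacuum in $f_1,\dots,f_F$. We use two families of one-copy operators $h_l$, $1\le l\le F$. The first is $h_l=a_{f_l}^*a_j$ for a fixed signal mode $j$. The second is $h_l=a_{f_l}^*a_{f_0}^*$, used when $\phi$ is vacuum in $f_0$ too. Let $G_l$ be the sum of $h_l$ over the other copies.

The test $T'$ commutes with $h_l\otimes I+I\otimes G_l$, and $G_l^*\chi=0$. Hence
$$[h_l^*h_l\phi,\phi]-[h_l\phi,h_l\phi]=\langle h_l\phi\otimes\chi,\,T'(\phi\otimes G_l\chi)\rangle.$$
The left side does not depend on $l$, because $T'$ commutes with permutations of the modes. The sum over $l$ of the right side is a matrix element of the partial transpose of $T'$, between $\bar\phi\otimes\chi$ and $\sum_l\overline{h_l\phi}\otimes G_l\chi$. The terms of the latter sum are orthogonal and have equal norms. Therefore
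$$\big|[h_l^*h_l\phi,\phi]-[h_l\phi,h_l\phi]\big|\le\|h_l\phi\|\,\|G_l\chi\|/\sqrt F.\tag{7.1}$$

**Step 2: replacing one copy by its parity.** Fix $\xi\in\mathbb C^M$. For $u\in[0,1]$, let $\phi_0(u)$ be the coherent vector $|\sqrt u\,\xi)$ on the signal modes, with vacuum elsewhere. Put
$$\phi_1=a_{f_0}^*\phi_0,\qquad\phi_2=a_{f_1}^*\phi_1,\qquad\Phi_i(u)=[\phi_i(u),\phi_i(u)].$$
The second family in (7.1) gives $|\Phi_2-\Phi_0|\le\sqrt{n/F}$.

Let $\hat N$ be the number of signal photons in the chosen copy, and let $e$ be the mean number of signal photons in $\chi$. We have $\phi_i'(u)=(\hat N-u|\xi|^2)\phi_i(u)/(2u)$. Summing (7.1) for the first family over $j$ gives, for $i=0,1$,
$$\big|\Phi_i'-|\xi|^2(\Phi_{i+1}-\Phi_i)\big|\le|\xi|\sqrt{e/(uF)}.$$

Put $\pi_i(u)=\frac12\big(1+(-1)^i\exp(-2(1-u)|\xi|^2)\big)$. The derivative of $\pi_0\Phi_0+\pi_1\Phi_1$ differs from $|\xi|^2\pi_1(\Phi_2-\Phi_0)$ by at most $|\xi|\sqrt{e/(uF)}$. Integrating over $u$,
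$$\big|\Phi_0(1)-\pi_0(0)\Phi_0(0)-\pi_1(0)\Phi_1(0)\big|\le|\xi|^2\sqrt{n/F}+2|\xi|\sqrt{e/F}.\tag{7.2}$$
So $|\xi)$ can be replaced, at this cost, by the mixture of the vacuum and one photon in $f_0$ that has the same mean parity.

**Step 3: replacing all copies.** Let $\rho$ be a mixture of coherent states on the signal modes, with mean photon number $\bar n$. Replace the copies in $\rho^{\otimes n}$ one after another, using a new mode $f_0$ each time. At least $F+1$ unused modes remain before each step.

Averaging (7.2) and using Jensen's inequality, each step changes the rejection probability by at most $3\bar n\sqrt{n/F}$. The final state depends on $\rho$ only through its mean parity.

Apply this to a coherent state of amplitude $\epsilon/2$ in one signal mode, and to $\omega_{0,N'}^{\otimes M}$ with $(2N'+1)^M=\exp(\epsilon^2/2)$. Both states have mean parity $\exp(-\epsilon^2/2)$. Since $N'\le\epsilon^2/(2M)\le1/m$, both have $\bar n\le\epsilon^2/2$, and the second satisfies the constraint in (H). By Theorem 3.2,
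$$1-\alpha-\beta\le3\epsilon^2n\sqrt{n/F}\le6\epsilon^2n^{3/2}/\sqrt m.\qquad∎$$

## 8 Conclusion

For separations $\epsilon\le1$ and fixed error probabilities, we have determined the order of the number of copies needed to test the mean of a multimode Gaussian state with unknown covariance. Ignorance of the covariance costs only a constant factor when $N\le1/m$. For fixed $\epsilon$, it raises the order from $\sqrt m$ to $m^{2/3}$ at a fixed positive temperature bound, and to $m$ when the temperature is unrestricted.

Theorem 3.2 does not assume Gaussian states. It can therefore be applied to other testing problems that are invariant under squeezing and allow vacuum modes to be added.

Two questions remain open. One is the optimal order for single-copy measurements, since we do not claim that Theorem 7.1 is tight. The other is the exact min-max test for pure states when $m\le n$, where invariant tests need not be optimal.

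## A Appendix

### A.1 Proof of the Hunt–Stein theorem for the symplectic group

*Proof of Theorem 3.2.* Let $x=(Q_1,\dots,Q_n)^{\mathsf T}$ be the positions of the $n$ added modes, and let $R'$ be the quadrature vector of the other $k$ modes. Consider the unitaries
$$U(B,C)=\exp i\big(x^{\mathsf T}Bx+x^{\mathsf T}CR'\big),\qquad B=B^{\mathsf T}\in\mathbb R^{n\times n},\quad C\in\mathbb R^{n\times2k}.$$
Each is some $U_S$. They form a group in which the $U(B,0)$ are central, and the quotient by this central subgroup is abelian.

Let $\mathcal C$ be the weak* closed convex hull of the conjugates of $T$ by the $U(B,C)^{\otimes n}$. It is a weak* compact set of tests. Apply the Markov–Kakutani fixed point theorem to the central subgroup, and then to the quotient acting on the resulting set of fixed points. We obtain $\bar T\in\mathcal C$ commuting with every $U(B,C)^{\otimes n}$.

Put $\mathcal K=\mathcal H_k^{\otimes n}$. Let $T'=\langle0|\bar T|0\rangle$ be the test on $\mathcal K$ obtained by putting the added modes of every copy in the vacuum. The inequalities of the theorem hold for the compression of every element of $\mathcal C$, hence for $T'$. The PPT property is preserved by unitaries on single copies, convex combinations, weak* limits and this compression. It remains to prove $T'\in\mathcal A_{k,n}$.

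Identify $\mathcal H_{n+k}^{\otimes n}$ with $L^2(\mathbb R^{n\times n};\mathcal K)$, where $X_{jb}$ is the position of added mode $j$ in copy $b$. For $E\in\mathbb R^{n\times2k}$, let
$$D(E)=\exp\Big(i\sum_{b,l}E_{bl}R_l'^{(b)}\Big).$$
These are all the Weyl operators on $\mathcal K$, and $D(gE)=\Gamma_gD(E)\Gamma_g^*$. The operator $U(B,C)^{\otimes n}$ is multiplication by
$$\exp(i\operatorname{tr}BXX^{\mathsf T})\,D(X^{\mathsf T}C).$$

Let $\mathcal N$ be the von Neumann algebra generated by these operators. Taking $C=0$ shows that it contains all bounded Borel functions of $XX^{\mathsf T}$. So it contains multiplication by $D(X^{\mathsf T}C(XX^{\mathsf T}))$ for every Borel function $C(\cdot)$ with finitely many values. By strong continuity of $D$ and dominated convergence, the same holds for every Borel function $C(\cdot)$.

Almost every $X$ is invertible, and then $g(X)=X^{\mathsf T}(XX^{\mathsf T})^{-1/2}$ belongs to $O(n)$. This is where $n$ added modes are needed. Let $\Theta$ be multiplication by $\Gamma_{g(X)}$. Choosing $C(XX^{\mathsf T})=(XX^{\mathsf T})^{-1/2}E$ gives
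$$\Theta\,(I\otimes D(E))\,\Theta^*\in\mathcal N\qquad\text{for all }E.$$
The Weyl operators act irreducibly on $\mathcal K$. Hence $\Theta(I\otimes Z)\Theta^*\in\mathcal N$ for every bounded operator $Z$ on $\mathcal K$.

If $Z$ commutes with all $\Gamma_g$, then $\Theta(I\otimes Z)\Theta^*=I\otimes Z$. So $\bar T$ commutes with $I\otimes Z$, and $T'$ commutes with $Z$. The bicommutant theorem gives $T'\in\mathcal A_{k,n}$. ∎

### A.2 The failure of the Hunt–Stein theorem without added modes

**Proposition A.1.** *Consider pure Gaussian states with $m=1$ and $n=3$, and let $0<\alpha<1$. There is a level $\alpha$ test whose worst-case type II error probability at distance $\delta$ is smaller than that of every invariant level $\alpha$ test, for all sufficiently large $\delta$.*

*Proof.* As in Proposition 3.1, the best invariant test is $I-(1-\alpha)P$. Write $L^2(\mathbb R^3)$ as the tensor product of its radial and angular parts. Let $Y_0$ and $Y_2$ be the normalized zonal spherical harmonics about the first axis. Put
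$$\chi=\sqrt{1-\alpha}\,\big(Y_0-\alpha Y_2/\sqrt5\big),\qquad T=I-I\otimes|\chi\rangle\langle\chi|.$$
Since $\|\chi\|\le1$, this is a test. Null states are radial, so its size is $\alpha$.

The test commutes with dilations and with multiplication by $e^{ib|x|^2}$. These operations bring every concentrated alternative to a multiple of $e^{-|x|^2/2+wx_1}$, where $w\in\mathbb C$ and $|w|^2=3\delta^2/2$. At radius $\varrho$, the coefficients of $Y_0$ and $Y_2$ in $e^{wx_1}$ are $i_0(w\varrho)$ and $\sqrt5\,i_2(w\varrho)$, where
$$i_0(\zeta)=\frac{\sinh\zeta}{\zeta},\qquad i_2(\zeta)=i_0(\zeta)-\frac{3(\zeta\cosh\zeta-\sinh\zeta)}{\zeta^3}.$$
So the ratio of the two type II errors is $\|i_0-\alpha i_2\|^2/\|i_0\|^2$, with norms in $L^2(\varrho^2e^{-\varrho^2}d\varrho)$.

Put $a=\operatorname{Re}w$. Direct integration gives
$$|w|^2\|i_0\|^2=\frac{\sqrt\pi}4e^{a^2}\big(1-e^{-|w|^2}\big).$$
Also $|\zeta|\,|i_0(\zeta)-i_2(\zeta)|=O\big(e^{|\operatorname{Re}\zeta|}/(1+|\zeta|)\big)$, so $|w|^2\|i_0-i_2\|^2=O(e^{a^2}/|w|)$. Hence the ratio tends to $(1-\alpha)^2<1$ as $\delta\to\infty$, uniformly in $\arg w$. ∎
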